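# The Price of Gap-Dependent Step-Sizes in Softmax Policy Mirror Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy mirror ascent (SPMA) is a normalization-free policy gradient method. Asad et al. (2025) showed that it converges super-linearly on bandits when each pair of arms uses the inverse of its reward gap as a step-size. We determine how much of this speed-up survives in $\gamma$-discounted MDPs. For the inverse-gap step-size, the worst-case error after $T$ iterations is of order $\gamma^{\log^* T}$, so the iteration complexity is a tower of exponentials. Next, we construct an MDP on which every monotone gap-dependent rule has error $\Omega(T^{-1-\log_2(1/\gamma)})$. On deterministic MDPs, a fractional power of the gap attains this bound up to logarithmic factors. On general MDPs, we find the exact best exponent of power rules, which lies strictly between $1+\ln(1/\gamma)$ and $1+\log_2(1/\gamma)$. Finally, step-sizes that depend on both the gap and the iteration achieve a linear rate with no instance-dependent constant.

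## 1 INTRODUCTION

The guarantees for policy gradient methods depend strongly on the step-size. Natural policy gradient (NPG) has an $O(1/T)$ worst-case rate with a constant step-size (Agarwal et al., 2021), and a linear rate when the step-size grows without bound (Xiao, 2022; Johnson et al., 2023). SPMA (Vaswani et al., 2021; Asad et al., 2025) is linear in the advantage, so a large step-size can make its probabilities negative. Its known linear rate on MDPs involves a constant that depends on the action gaps and probabilities along the run.

Asad et al. (2025, Appendix A.1) found a way around this restriction for bandits. They give each *pair* of arms its own step-size, equal to the inverse of the gap between them. With $K$ arms, the error after $T$ iterations is then at most $(1-1/K)^{2^T}$, however small the gaps are. They prove this only for bandits, but the update is well defined in any MDP. We ask what this update, or any other dependence on the gap, can achieve there.

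**Contribution 1**: In Section 3, we prove that the inverse-gap step-size pays one exponentiation of its running time for each factor of $\gamma$ in the error. On an MDP with 13 states, two actions and $\gamma=0.99$, it loses more than an eighth of the optimal value for $2^{65536}$ iterations. Our upper bound matches the height of the tower up to an additive $O(\log^*K)$, with constant factors in the error.

**Contribution 2**: We show that no monotone gap-dependent rule has a worst-case rate better than $T^{-\bar q}$, where $\bar q:=1+\log_2(1/\gamma)$. For $\gamma=0.99$, this exponent is below $1.015$. We prove that $\bar q$ is the exact minimax exponent on deterministic MDPs.

**Contribution 3**: In Section 4, we find the exact best exponent of power rules on general MDPs. It exceeds $1+\ln(1/\gamma)$. Hence, gap-dependent step-sizes do beat constant ones, and as $\gamma\to1$ the best possible gain in the exponent is $\Theta(1-\gamma)$.

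**Contribution 4**: We show that these barriers disappear when the rule may change over time. A clipped schedule reaches normalized error $\epsilon$ in $O((1-\gamma)^{-2}\ln K\,\ln(2/\epsilon))$ iterations on every MDP.

## 2 PROBLEM FORMULATION

We work with finite MDPs that have $K\ge2$ actions per state, rewards in $[0,1]$, transition probabilities $P$ and discount factor $\gamma\in(0,1)$. An MDP is *deterministic* if each state-action pair has a single successor. Policies are tabular, $\pi_0$ is uniform, and the action values $Q^{\pi_t}$ are exact.

We normalize all errors to lie in $[0,1]$:
$$d_t(s,a):=(1-\gamma)\big(V^*(s)-Q^{\pi_t}(s,a)\big),\qquad \delta_t(s):=(1-\gamma)\big(V^*(s)-V^{\pi_t}(s)\big).$$
Thus $\delta_t(s)=\mathbb E_{a\sim\pi_t(\cdot|s)}\,d_t(s,a)$. Our performance measure is $\mathcal E_t:=\max_s\delta_t(s)$. We fix an optimal action $a^*(s)$ in each state and write
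$$f_t(s):=d_t(s,a^*(s))=\gamma\sum_{s'}P(s'|s,a^*(s))\,\delta_t(s').\tag{1}$$

Finally, let $[x]^\alpha:=\operatorname{sign}(x)|x|^\alpha$. Let $\operatorname{tow}(0):=1$, $\operatorname{tow}(n+1):=2^{\operatorname{tow}(n)}$ and $\log^*x:=\min\{n:\operatorname{tow}(n)\ge x\}$.

## 3 SOFTMAX POLICY MIRROR ASCENT: GAP-DEPENDENT STEP-SIZES

### 3.1 Bandit Setting

With $\Delta(a,b)=r(a)-r(b)$, the pairwise update of Asad et al. (2025) is
$$\pi_{t+1}(a)=\pi_t(a)\Big[1+\sum_{b\neq a}\pi_t(b)\,\eta_{a,b}\,\Delta(a,b)\Big].$$
For $\eta_{a,b}=1/|\Delta(a,b)|$, the new policy is the distribution of the better of two independent draws from $\pi_t$. The probability of choosing a suboptimal arm is therefore squared at every iteration.

### 3.2 MDP Setting

We replace reward gaps by action-value gaps. A **gap rule** is an odd, non-decreasing function $g:[-1,1]\to[-1,1]$. It defines the update
$$\pi_{t+1}(a|s)=\pi_t(a|s)\Big[1+\sum_b\pi_t(b|s)\,g\big(d_t(s,b)-d_t(s,a)\big)\Big].\tag{2}$$
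This corresponds to the step-size $\eta_{a,b}=g((1-\gamma)\Delta)/\Delta$, where $\Delta=Q^{\pi_t}(s,a)-Q^{\pi_t}(s,b)$. The bound $|g|\le1$ keeps probabilities non-negative. Monotonicity says that a larger gap never produces a smaller move. We do not assume continuity.

Three examples are relevant:

- SPMA with a constant step-size $\eta\le1-\gamma$ has $g(x)=\eta x/(1-\gamma)$.
- The *inverse-gap rule* has $g=\operatorname{sign}$.
- A *power rule* has $g(x)=c[x]^\alpha$, with $c\in(0,1]$ and $\alpha>0$.

In continuous time, such updates are known as imitation dynamics (Hofbauer and Sigmund, 2003).

### 3.3 Theoretical Results

The results of this section are proved in Appendix B. We begin with the rule that is super-linear on bandits.

**Theorem 1.** *Consider update (2) with $g=\operatorname{sign}$, and let $n\ge0$.*

*(i) There is a deterministic MDP with $2n+3$ states and two actions on which $\mathcal E_T\ge\gamma^n/7$ for all $T<\operatorname{tow}(n)$.*

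*(ii) If $\gamma\ge1/2$, then on every MDP, $\mathcal E_T\le2\gamma^n$ for all $T\ge\operatorname{tow}(n+\log^*(4K))$.*

For fixed $K$ and $\gamma\ge1/2$, the worst-case error is thus $\Theta(\gamma^{\log^*T})$. Small optimal gaps are not the cause: every suboptimal action in the hard MDP satisfies $(1-\gamma)(V^*-Q^*)\ge\gamma^n/7$.

The cause is the squaring that makes the rule fast on bandits. An optimal action looks bad until the states after it have been solved. If that takes $t$ iterations, its probability falls to $2^{-2^t}$. Since a probability can at most double in one iteration, recovery takes about $2^t$ further iterations.

One might hope that a gentler rule retains a linear worst-case rate. The next theorem rules this out.

**Theorem 2.** *Let $\bar q=1+\log_2(1/\gamma)$. For every $T\ge1$, there is a deterministic MDP with $O(\log 2T)$ states and actions on which every gap rule satisfies*
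$$\mathcal E_T\ge\frac{\gamma}{8}\,T^{-\bar q}.$$
*With only two actions, the same holds with exponent $\bar q+1$.*

The MDP does not depend on the rule, so the bound also covers rules tuned to $T$ or to the MDP itself. In the construction, each optimal action first looks worse by at least the amount by which it is truly better. Since $g$ is odd, undoing the resulting damage takes at least as long as causing it. Each state therefore doubles the delay while multiplying the error by about $\gamma/2$. This trade-off is exactly the right one.

**Theorem 3.** *For every $\gamma$, there is a constant $C$ with the following property. For each $T\ge C$, a power rule depending only on $\gamma$ and $T$ satisfies*
$$\mathcal E_T\le C\,(\ln KT)^{C}\;T^{-\bar q}$$
*on every deterministic MDP.*

Together, Theorems 2 and 3 show that the minimax error of gap rules over deterministic MDPs with at most $T$ actions is $\tilde\Theta(T^{-\bar q})$. In comparison, scalar step-sizes $\eta_t\le1-\gamma$ have worst-case error at least $1/(4T)$ (Appendix A.2).

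Our lower bounds use an MDP that depends on $T$. They are compatible with the instance-dependent linear rate of Asad et al. (2025).

## 4 HANDLING STOCHASTIC TRANSITIONS

With stochastic transitions, one action can lead to many states that are solved at different times. The action then looks very bad for a short time and slightly bad for a long time. This makes the problem strictly harder for power rules.

### 4.1 Theoretical Guarantees

Let $\psi(\omega):=1+\omega e^{1-\omega}$. For $q\geq 1$, define
$$M(q):=\min_{\omega\ge1}\frac{\psi(q\omega)}{\psi(\omega)^q}.$$
The next two theorems are proved in Appendix C.

**Theorem 4.** *The equation $M(q)=\gamma$ has a unique solution $q_\star$, and*
$$1+\ln(1/\gamma)<q_\star<1+\log_2(1/\gamma).$$

*(i) For every $q\in(1,q_\star)$, there are a power rule and a constant $C$, depending only on $\gamma$ and $q$, such that $\mathcal E_T\le C(\ln KT)^C\,T^{-q}$ on every MDP and for every $T\ge2$.*

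*(ii) For every $q>q_\star$ and every power rule, there are $K$ and $c'>0$ such that, for every $T\ge1$, some MDP with $K$ actions has $\mathcal E_T\ge c'\,T^{-q}$.*

All of our lower bounds use the same function $g$ at every iteration. The following result shows that this restriction is necessary.

**Theorem 5.** *Let $c=\frac{1-\gamma}{4}$, $\kappa=\frac{c^2}{4(1+\ln K)}$ and $\beta_t=\frac c4(1+\kappa)^t$. At iteration $t$, use update (2) with*
$$g_t(x)=\operatorname{sign}(x)\min\{\beta_t|x|,\,c\}.$$
*Then $\mathcal E_T\le2(1+\kappa)^{-T}$ on every MDP and for every $T$.*

This schedule uses a damped inverse-gap step-size on large gaps. On small gaps, it uses a geometrically increasing step-size, as Xiao (2022) does for policy mirror descent. It needs no normalization across actions, and its rate depends only on $\gamma$ and $K$.

### 4.2 Comparison to Existing Results

**Comparison to softmax policy gradient**: Li et al. (2021) prove a lower bound that is doubly exponential in the horizon. We borrow their idea of compounding delays along a chain. Huang et al. (2026) show that softmax policy gradient can make the optimal arm exponentially unlikely even in a bandit. The rule in Theorem 1 is super-linear on every bandit, yet has non-elementary complexity on MDPs.

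**Comparison to NPG**: Johnson et al. (2023) also use a chain, to prove a lower bound of order $\gamma^T$ for policy mirror descent with arbitrary step-sizes. Barua and Khodadadian (2026) prove that $1/T$ is tight for constant step-size NPG in finite-horizon MDPs. Neither result covers pairwise step-sizes. Our polynomial upper bounds start from the per-state regret argument of Even-Dar et al. (2009) and Agarwal et al. (2021), which controls $\sum_t\delta_t$ and gives $1/T$. We obtain larger exponents by controlling $\sum_t\delta_t^\alpha$ and a time-weighted sum of the errors.

**Comparison to success conditioning**: Brun and Sun (2026) analyze the update $\pi Q/V$, which is SPMA with step-size $1/V^{\pi_t}(s)$. They obtain a polynomial upper bound by treating blocks of iterations as steps of value iteration. Our proof of Theorem 1(ii) has the same block structure.

## 5 DISCUSSION

The super-linear bandit rate of SPMA does not extend to a worst-case guarantee for MDPs. Gap rules improve the exponent of the $1/T$ rate by at most $\log_2(1/\gamma)$, and this is attained on deterministic MDPs.

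Two questions remain open. On general MDPs, we place the best exponent over *all* gap rules in $[q_\star,\bar q]$, but do not determine whether a rule other than a power can exceed $q_\star$. Our lower bounds also do not cover rules that are non-monotone or that depend directly on the current probabilities.

---

# Supplementary Material

**Organization of the Appendix**

- A: Basic Lemmas and Hard Instances
- B: Proofs for Section 3
- C: Proofs for Section 4

## A Basic Lemmas and Hard Instances

When the state is fixed, we drop it from the notation and write $d_a=d_t(s,a)$. Expectations are over independent $a,b\sim\pi_t(\cdot|s)$.

### A.1 Improvement and Regret

**Lemma 1.** *For any gap rule, possibly changing with $t$, update (2) yields a policy with $\pi_{t+1}(a|s)\ge\pi_t(a|s)^2$ and*
$$\delta_t(s)-\delta_{t+1}(s)\ge I_t(s):=\tfrac12\,\mathbb E\big[(d_b-d_a)\,g(d_b-d_a)\big]\ge0.$$
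*In particular, $\delta_t(s)$ and $d_t(s,a)$ are non-increasing in $t$.*

*Proof.* The new probabilities sum to one because $g$ is odd. Since $g(0)=0$ and $g\ge-1$, the bracket in (2) is at least $\pi_t(a|s)$. By symmetrizing in $a$ and $b$,
$$\sum_a\pi_{t+1}(a|s)(\delta_t-d_a)=-\mathbb E[d_a\,g(d_b-d_a)]=I_t(s).$$
The left side is the normalized expected advantage of $\pi_{t+1}$ over $\pi_t$. The Bellman equations then give $\delta_t-\delta_{t+1}=\sum_{j\ge0}(\gamma P_{\pi_{t+1}})^jI_t\ge I_t$. ∎

Let $y_t:=\mathbb E\,g(d_b-f_t)$, so that $\pi_{t+1}(a^*|s)=\pi_t(a^*|s)(1+y_t)$. Suppose that $|g|\le1/2$. As in Cesa-Bianchi et al. (2007), we use $\ln(1+y)\ge y-y^2$ to obtain, for every $N$,
$$\sum_{t<N}(y_t-y_t^2)\le\ln\frac{\pi_N(a^*|s)}{\pi_0(a^*|s)}\le\ln K.\tag{3}$$

**Lemma 2.** *Let $g(x)=c[x]^\alpha$ with $\alpha\in(0,1]$ and $c\le1/2$. For every state and all $N\le T$,*
$$\sum_{t<N}\Big([\delta_t-f_t]^\alpha-3c\,(\delta_t^\alpha+f_t^\alpha)\Big)\le R:=\frac{\ln K+8+4\alpha^{-1}\ln T}{c^{1+1/\alpha}}.$$

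*Proof.* Let $m_t:=\mathbb E|d_b-\delta_t|\le2\delta_t$. By Jensen's inequality and $|[u]^\alpha-[v]^\alpha|\le2|u-v|^\alpha$,
$$y_t\ge c\big([\delta_t-f_t]^\alpha-2m_t^\alpha\big),\qquad |y_t|\le c\min\{1,\ \delta_t^\alpha+f_t^\alpha\}.$$
Substituting into (3),
$$\sum_{t<N}\big([\delta_t-f_t]^\alpha-c(\delta_t^\alpha+f_t^\alpha)\big)\le\frac{\ln K}{c}+2\sum_{t<N}m_t^\alpha.\tag{4}$$
Lemma 1 and Jensen's inequality give $\delta_t-\delta_{t+1}\ge\frac c2m_t^{1+\alpha}$. We bound $m_t^\alpha$ in three cases.

- If $m_t\le c^{1/\alpha}\delta_t$, then $m_t^\alpha\le c\,\delta_t^\alpha$.
- If $\delta_t<T^{-1/\alpha}$, then $m_t^\alpha\le2/T$.
- Otherwise, $m_t^\alpha=m_t^{1+\alpha}/m_t\le2c^{-1-1/\alpha}(\delta_t-\delta_{t+1})/\delta_t$.

The times $t<N$ with $\delta_t\ge T^{-1/\alpha}$ form an initial interval. At its last point, $(\delta_t-\delta_{t+1})/\delta_t\le1$. At the other points, this ratio is at most $\ln(\delta_t/\delta_{t+1})$. The ratios thus sum to at most $1+\alpha^{-1}\ln T$. Inserting the three bounds into (4) proves the lemma. ∎

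### A.2 Go-or-Quit MDPs

State $0$ is absorbing with reward $1$. Each *decision state* $i\ge1$ has a loss $\ell_i\in(0,1]$ and two kinds of action.

- One *go* action pays $1$ and leads to states in $\{0,\dots,i-1\}$.
- $K-1$ identical *quit* actions pay $1-\ell_i$ and lead to an absorbing state with reward $1-\ell_i$.

In a *chain*, go leads from $i$ to $i-1$ with probability one.

In these MDPs, go is optimal and $d_t(i,\text{quit})=\ell_i$. Let $p_t(i)$ be the probability of go, and let $F_v(p):=p+vp(1-p)$. Then
$$\delta_t(i)=p_t(i)f_t(i)+(1-p_t(i))\,\ell_i,\qquad p_{t+1}(i)=F_{g(\ell_i-f_t(i))}\big(p_t(i)\big).\tag{5}$$
The map $F_v(p)$ is non-decreasing in both $v\in[-1,1]$ and $p\in[0,1]$.

As an example, take one decision state with $K=2$ and $\ell_1=1/T$. Any scalar step-size $\eta_t\le1-\gamma$ increases $p_t$ by at most $1/(4T)$. Hence $p_T\le3/4$ and $\mathcal E_T\ge1/(4T)$.

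## B Proofs for Section 3

### B.1 Proof of Theorem 1

**(i)** Take a chain with $n+1$ decision states, $K=2$, and
$$\ell_1=1,\qquad \ell_{i+1}=\gamma\big(1-\tfrac43\,2^{-i}\big)\ell_i.$$
Let $T_i:=\operatorname{tow}(i-1)$, so that $T_i\ge i$. We show by induction that
$$\delta_t(i)\ge(1-2^{-i})\,\ell_i\qquad\text{for all }t<T_i.$$
The case $i=1$ holds because $\delta_0(1)=1/2$.

Assume the claim for $i$, and consider state $i+1$. For $t<T_i$, we have $f_t=\gamma\delta_t(i)>\ell_{i+1}$. By (5), $\delta_t(i+1)\ge\ell_{i+1}$ and $p_{t+1}=p_t^2$ at these times. Hence $p_{T_i}=2^{-T_{i+1}}$.

Since $p_{t+1}\le2p_t$ always holds, for $T_i\le t<T_{i+1}$ we get
$$p_t\le2^{\,t-T_i-T_{i+1}}\le2^{-1-T_i}\le2^{-(i+1)}.$$
By (5), this proves the claim for $i+1$.

Finally, $\sum_{i\ge4}\frac43 2^{-i}=\frac16$. Therefore, for $T<\operatorname{tow}(n)$,
$$\delta_T(n+1)\ge\gamma^n\prod_{i\ge1}\big(1-\tfrac43\,2^{-i}\big)\ge\gamma^n\cdot\tfrac13\cdot\tfrac23\cdot\tfrac56\cdot\tfrac56>\gamma^n/7.$$

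**(ii)** Fix a state $s$ and a time $t\ge K$. For $u\ge t$, let
$$B_u:=\{a:d_u(s,a)>f_t(s)\}.$$
By Lemma 1, $B_{u+1}\subseteq B_u$. At time $u$, each action in $B_u$ is strictly worse than each action outside it. Summing (2) over $B_u$ thus gives $\pi_{u+1}(B_u|s)=\pi_u(B_u|s)^2$.

Moreover, $a^*\notin B_t$, and Lemma 1 gives $\pi_t(a^*|s)\ge K^{-2^t}\ge2^{-t2^t}$. Hence
$$\pi_{t+j}(B_{t+j}|s)\le\big(1-2^{-t2^t}\big)^{2^j}\le\exp\big(-2^{\,j-t2^t}\big).$$
Take $j=4^t-t\ge t2^t+t$. Actions outside $B_{t+j}$ have $d_{t+j}\le f_t(s)\le\gamma\mathcal E_t$, so
$$\mathcal E_{4^t}\le\gamma\,\mathcal E_t+\exp(-2^t).$$
Let $t_0=K$ and $t_{i+1}=4^{t_i}$. Using $t_i\ge i+2$ and $\gamma\ge1/2$,
$$\mathcal E_{t_n}\le\gamma^n\Big(1+\sum_{i\ge0}2^{i+1}\exp(-2^{i+2})\Big)\le2\gamma^n.$$
Since $4t_{i+1}\le2^{4t_i}$, we have $t_n\le\operatorname{tow}(n+\log^*(4K))$. The result follows because $\mathcal E_t$ is non-increasing. ∎

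### B.2 Proof of Theorem 2

Let $v\in[0,1]$, $p\le1/2$ and $p'=F_{-v}(p)\le p$. Then
$$F_v(F_{-v}(p))-p=v\,\big[p'(1-p')-p(1-p)\big]\le0.\tag{6}$$

Take a chain with $n=\lfloor\log_2T\rfloor+2$ decision states and losses
$$\ell_i=\Big(\frac\gamma2\Big(1-\frac1K\Big)\Big)^{i-1}.$$
We show that, for every gap rule, $p_t(i)\le1/K$ for all $t<2^{i-1}$. For $i=1$, this is the initialization.

Assume the claim for $i$. Let $N=2^{i-1}$ and $v=g(\ell_{i+1})$, and consider state $i+1$. For $t<N$,
$$f_t\ge\gamma(1-1/K)\,\ell_i=2\ell_{i+1}.$$
Thus $g(\ell_{i+1}-f_t)\le-v$ for $t<N$. At all times, $g(\ell_{i+1}-f_t)\le v$ because $f_t\ge0$.

Let superscripts denote iteration of a map. Monotonicity of $F$ gives $p_t\le F_{-v}^{\,t}(1/K)$ for $t\le N$. Applying (6) repeatedly then gives
$$p_{N+j}\le F_{-v}^{\,N-j}(1/K)\le1/K\qquad\text{for }0\le j\le N.$$
This completes the induction.

Since $T<2^{n-1}$, equation (5) yields
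$$\delta_T(n)\ge(1-1/K)^n(\gamma/2)^{n-1}.$$
We have $2^{n-1}\le2T$ and $\gamma/2=2^{-\bar q}$. For $K=n$, the bound is at least $\frac14(2T)^{-\bar q}=\frac\gamma8T^{-\bar q}$. For $K=2$, it is at least $\frac12(2T)^{-\bar q-1}=\frac\gamma8T^{-\bar q-1}$. ∎

### B.3 Proof of Theorem 3

For $x,y\ge0$ and $\alpha\in(0,1]$,
$$[x-y]^\alpha\ge x^\alpha-2^{1-\alpha}y^\alpha.\tag{7}$$
For $x\ge y$, this follows from subadditivity. For $x<y$, it is the concavity bound $x^\alpha+(y-x)^\alpha\le2^{1-\alpha}y^\alpha$. Equality holds at $y=2x$, which is the configuration used in Theorem 2.

Let $\alpha\in(1/\bar q,1]$, and set
$$\theta:=2^{1-\alpha}\gamma^\alpha=2^{1-\alpha\bar q}<1,\qquad c:=(1-\theta)/7.$$
Run the rule $g(x)=c[x]^\alpha$. Let $\Phi:=\max_s\sum_{t<T}\delta_t(s)^\alpha$, and consider a maximizing state.

Since transitions are deterministic, (1) gives $\sum_{t<T}f_t^\alpha\le\gamma^\alpha\Phi$. Lemma 2 and (7) then imply $(1-\theta-6c)\Phi\le R$, that is, $\Phi\le R/c$. By Lemma 1, $T\mathcal E_T^\alpha\le\Phi$. Therefore
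$$\mathcal E_T\le\big(R/(cT)\big)^{1/\alpha}.$$
For large $T$, choose $1/\alpha=\bar q-1/\ln T\ge1$. Then $T^{-1/\alpha}=e\,T^{-\bar q}$. Also $1/c=O(\ln T)$ and $R/c=O((\ln KT)^{\bar q+3})$, with constants that depend only on $\gamma$. ∎

## C Proofs for Section 4

### C.1 The Exponent $q_\star$

**Lemma 3.** *Let $q>1$.*

*(a) The minimum defining $M(q)$ is attained at some $\omega>1$. The function $M$ is continuous and strictly decreasing, and $e^{1-q}<M(q)<2^{1-q}$.*

*(b) For such a minimizer, set $\sigma=1/\omega$, $k=q-\sigma$ and $\alpha=(1-\sigma)/k$. Then, for all $\tau>0$,*
$$\frac{1+(q/\sigma)(\sigma\tau)^{1/\alpha}}{(1+\tau)^q}\ge M(q).$$

Part (a) proves the first sentence of Theorem 4.

*Proof.* (a) On $[1,\infty)$, $\psi$ decreases from $2$ to $1$, and $\psi'(1)=0$. At $\omega=1$, the ratio $\psi(q\omega)/\psi(\omega)^q$ is therefore below $2^{1-q}$ and has negative derivative. It tends to $1$ as $\omega\to\infty$, locally uniformly in $q$. It is also strictly decreasing in $q$. This proves every claim except the lower bound.

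Let $L=\ln\psi$ and $J(x)=L(x)-xL'(x)$. We have $J'=-xL''$ and
$$\psi^2L''=e^{1-x}\,(x-2-e^{1-x}).$$
So $J$ is maximized at $x=2+w$, where $w=e^{-1-w}$. Since $e^{-1.28}<0.28$, we have $w<0.28$. At this point $\psi=(1+w)^2$, and
$$J=2\ln(1+w)+\frac{w(2+w)}{1+w}<0.494+0.499<1.$$
Hence $(L(x)-1)/x$, whose derivative is $(1-J)/x^2$, is strictly increasing. Comparing $x=\omega$ with $x=q\omega$ gives $L(q\omega)-qL(\omega)>1-q$.

(b) Regard the left side as a function of two variables:
$$G(\tau,\sigma)=\frac{1+q\tau\,(\sigma\tau)^{(q-1)/(1-\sigma)}}{(1+\tau)^q}.$$
On the curve $(\tau,\sigma)=(xe^{1-x},1/x)$ with $x>1$, the quantity $\ln(\sigma\tau)/(1-\sigma)$ equals $-x$, and its partial derivative in $\sigma$ vanishes. Thus $G=\psi(qx)/\psi(x)^q$ and $\partial_\sigma G=0$ on this curve. At the minimizer $x=\omega$, the chain rule and $d\tau/dx\neq0$ give $\partial_\tau G=0$.

For fixed $\sigma$, we have $G=(1+B\tau^{1/\alpha})/(1+\tau)^q$ with $B>0$ and $1/\alpha>q$. Its derivative has the sign of
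$$\tfrac B\alpha\,\tau^{1/\alpha-1}+B\big(\tfrac1\alpha-q\big)\tau^{1/\alpha}-q,$$
which is increasing in $\tau$. The critical point is therefore the global minimum. ∎

### C.2 Proof of Theorem 4(i)

Here $\gamma<M(q)$. Take $\sigma,k,\alpha$ from Lemma 3(b), so that
$$k\alpha=1-\sigma,\qquad k(1-\alpha)=q-1.$$
We use $g(x)=c[x]^\alpha$, with $c\le1/2$ chosen at the end.

**Step 1: a weighted regret bound.** Regard sequences as step functions on $[0,T)$, with $h(t)=h_{\lfloor t\rfloor}$. For $h\ge0$, let
$$\|h\|:=\int_0^Tq\,t^{q-1}h(t)\,dt.$$
Fix a state that maximizes $\Phi:=\|\delta\|$, and assume $\Phi>0$. By Lemma 1, $T^q\mathcal E_T\le\Phi$. By (1), $\|f\|\le\gamma\Phi$.

Since $\delta$ is non-increasing, we can write $\delta(t)=\sum_{N=1}^Tw_N\mathbf 1[t<N]$ with $w_N\ge0$. Then $\Phi=\sum_Nw_NN^q$. Define
$$\Lambda(t):=\sum_Nw_NN^k\,\mathbf 1[t<N].$$
The function $\Lambda^{1-\alpha}$ is a non-negative combination of the indicators $\mathbf 1[t<N]$, with total weight $\Lambda(0)^{1-\alpha}\le\Phi^{1-\alpha}$. Taking the same combination of the inequalities in Lemma 2 gives
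$$\int\Lambda^{1-\alpha}[\delta-f]^\alpha\le R\,\Phi^{1-\alpha}+3c\int\Lambda^{1-\alpha}(\delta^\alpha+f^\alpha).\tag{8}$$
For $h\ge0$, Hölder's inequality gives
$$\int\Lambda^{1-\alpha}h^\alpha\le\Big(\frac{\|h\|}q\Big)^\alpha\Big(\int_{\{h>0\}}\Lambda\,t^{\sigma-1}dt\Big)^{1-\alpha}.\tag{9}$$
Since $\int_0^T\Lambda\,t^{\sigma-1}dt=\Phi/\sigma$, the last term of (8) is at most $6c\Phi/\sigma$.

**Step 2: bounding the left side of (8) from below.** Let $\chi:=(1-f/\delta)_+\in[0,1]$, with $\chi=0$ where $\delta=0$. Define
$$u_N:=\frac1N\int_0^N(1-\chi)\,dt,\qquad u:=\frac1\Phi\sum_Nw_NN^qu_N.$$

For the positive part, note that $(\delta-f)_+^\alpha\ge\chi\delta^\alpha$. Hölder's inequality for sums gives $\Lambda^{1-\alpha}\delta^\alpha\ge\sum_Nw_NN^{q-1}\mathbf 1[t<N]$. Hence
$$\int\Lambda^{1-\alpha}(\delta-f)_+^\alpha\ge(1-u)\,\Phi.\tag{10}$$

For the negative part, consider all functions $[0,N]\to[0,1]$ with integral $Nu_N$. Among them, the indicator of $[0,Nu_N]$ minimizes the integral against an increasing weight and maximizes it against a decreasing weight. Combining this with Jensen's inequality, and using $q>1>\sigma$,
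$$\|\min(\delta,f)\|=\sum_Nw_N\int_0^Nq\,t^{q-1}(1-\chi)\,dt\ge\sum_Nw_NN^qu_N^q\ge u^q\,\Phi,$$
$$\int_{\{f>\delta\}}\Lambda\,t^{\sigma-1}dt\le\sum_Nw_NN^k\int_0^Nt^{\sigma-1}(1-\chi)\,dt\le\sum_N\frac{w_NN^qu_N^\sigma}\sigma\le\frac{u^\sigma\Phi}\sigma.$$
The first line implies $u^q\le\gamma$ and $\|(f-\delta)_+\|\le(\gamma-u^q)\Phi$. Applying (9) to $h=(f-\delta)_+$ and subtracting from (10),
$$\int\Lambda^{1-\alpha}[\delta-f]^\alpha\ge D(u)\,\Phi,\qquad D(u):=1-u-\Big(\frac{\gamma-u^q}q\Big)^\alpha\Big(\frac{u^\sigma}\sigma\Big)^{1-\alpha}.$$

**Step 3: positivity of $D$.** We have $D(0)=1$. For $0<u\le\gamma^{1/q}$, write $u=1/(1+\tau)$. Lemma 3(b) and $\gamma<M(q)$ give
$$\gamma-u^q<u^q\,(q/\sigma)(\sigma\tau)^{1/\alpha}.$$
The product subtracted in $D(u)$ is thus smaller than $\tau\,u^{q\alpha+\sigma(1-\alpha)}=\tau u=1-u$. By continuity, $D_0:=\min_{[0,\gamma^{1/q}]}D$ is positive. It depends only on $\gamma$ and $q$.

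Choose $c=\sigma D_0/12$. Then (8) gives $\frac12D_0\Phi\le R\,\Phi^{1-\alpha}$, and so
$$\mathcal E_T\le(2R/D_0)^{1/\alpha}\,T^{-q}.$$
The result follows because $R=O(\ln KT)$. ∎

### C.3 Proof of Theorem 4(ii)

Here $M(q)<\gamma$, and $g(x)=c[x]^\alpha$ is an arbitrary power rule. Let $\omega>1$ attain $M(q)$, and set
$$k=q-1/\omega,\qquad\lambda=e^{-k\omega},\qquad\tau=\omega e^{1-\omega}.$$
The profile $\lambda x^{-k}$ has two properties:
$$\int_0^1q\,x^{q-1}(1+\lambda x^{-k})\,dx=\psi(q\omega),\qquad\int_0^1(\lambda x^{-k})^\alpha\,dx\ge\tau.\tag{11}$$
The first is a direct calculation. The second integral is infinite if $k\alpha\ge1$. Otherwise, it equals $e^{\omega(v-1)}/v$ with $v=1-k\alpha$, and the bound follows from $e^{\omega v}\ge e\,\omega v$.

Since $\psi(q\omega)<\gamma(1+\tau)^q$, we can choose $\rho>0$ and $K\ge6$ such that, with $\nu:=3/K$,
$$\psi(q\omega)<\gamma(1-\nu)(1+\rho)^q,\qquad\rho<(1-\nu)\,\tau.$$
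For an integer $N$, let $n=\lceil N/(1+\rho)\rceil$. By (11) and convergence of Riemann sums, there is $N_0\ge1$ such that every $N>N_0$ satisfies $n<N$ and
$$\Big(\frac nN\Big)^q\psi(q\omega)\le\gamma(1-\nu),\qquad\sum_{j=1}^n\big(\lambda(n/j)^k\big)^\alpha\ge\frac{\rho n}{1-\nu}.\tag{12}$$

**The MDP.** Take a go-or-quit MDP with decision states $N=1,\dots,T$ and losses $\ell_N=\ell N^{-q}$, where $\ell:=(2N_0)^{-1/\alpha}$. For $N\le N_0$, go leads to state $0$. For $N>N_0$, define
$$h_j:=\ell_N\big(1+\lambda(n/j)^k\big)\quad(1\le j\le n),\qquad h_{n+1}:=0.$$
Go leads to state $j\in\{1,\dots,n\}$ with probability $(h_j-h_{j+1})/(\gamma(1-\nu)\ell_j)$, and otherwise to state $0$. These probabilities sum to at most one by (12), because
$$\sum_{j=1}^n(h_j-h_{j+1})\,j^q=\sum_{j=1}^nh_j\big(j^q-(j-1)^q\big)\le\ell_N\,n^q\,\psi(q\omega).$$
The last step uses (11) and the fact that the profile is decreasing.

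**The dynamics.** Let $z_t=\ln\frac{p_t}{1-p_t}$. An update $p\mapsto F_v(p)$ changes $z$ by
$$\ln\frac{1+(1-p)v}{1-pv}=\int_0^v\frac{dx}{(1+(1-p)x)(1-px)}.$$
If $p\le1/2$ and $v\le0$, the denominator is at most one, so the change is at most $v$. If $v\ge0$, the change is at most $v/(1-p)$.

We show by induction on $N$ that $z_t(N)\le z_0+1$ for all $t\le N$. This implies $p_t(N)\le\nu$, and hence $\delta_t(N)\ge(1-\nu)\ell_N$.

For $N\le N_0$, each step adds at most $2\ell^\alpha=1/N_0$ as long as $p_t\le1/2$. The claim follows.

For $N>N_0$ and $t<n$, the induction hypothesis and (1) give
$$f_t(N)\ge\sum_{j=t+1}^n(h_j-h_{j+1})=h_{t+1}.$$
Thus $z$ decreases in each of the first $n$ steps. By (5) and (12), the total decrease is at least $c\,\ell_N^\alpha\,\rho n/(1-\nu)$. There remain $N-n\le\rho n$ steps. Each adds at most $c\,\ell_N^\alpha/(1-\nu)$ as long as $z_t\le z_0$. Hence $z_t(N)\le z_0$ for all $t\le N$, which completes the induction.

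Taking $N=t=T$ gives $\mathcal E_T\ge\frac\ell2\,T^{-q}$. ∎

### C.4 Proof of Theorem 5

The claim is equivalent to $\beta_T\mathcal E_T\le c/2$, which holds for $T=0$. Assume that it holds at all times $t<T$. Let $\Phi:=\max_s\sum_{t<T}\beta_t\delta_t(s)$, and fix a maximizing state.

Define $\xi_t:=\mathbb E(\beta_td_b-c)_+$. Since $\beta_tf_t\le c/2$, the quantity $\beta_t(d_b-f_t)$ is never clipped from below. Therefore
$$y_t\ge\beta_t(\delta_t-f_t)-\xi_t,\qquad y_t^2\le c\,\beta_t(\delta_t+f_t).$$

For $x\ge0$, we have $\beta_tx\,g_t(x)\ge c\,(\beta_tx-c/2)_+$. Lemma 1, Jensen's inequality in $a$, and $\beta_t\delta_t\le c/2$ then give
$$\beta_t(\delta_t-\delta_{t+1})\ge c\,\mathbb E\big(\beta_t(d_b-d_a)-c/2\big)_+\ge c\,\xi_t.$$
Summation by parts gives $\sum_{t<T}\beta_t(\delta_t-\delta_{t+1})\le\beta_0+\kappa\Phi$. Hence $\sum_{t<T}\xi_t\le\frac14+\kappa\Phi/c$.

By (1), $\sum_{t<T}\beta_tf_t\le\gamma\Phi$. Substituting these bounds into (3),
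$$\ln K\ge\big(1-\gamma-2c-\kappa/c\big)\Phi-\tfrac14\ge c\,\Phi-\tfrac14.$$
Thus $\kappa\Phi\le c/4$. Since the errors are non-increasing,
$$(\beta_T-\beta_0)\,\mathcal E_T=\kappa\,\mathcal E_T\sum_{t<T}\beta_t\le\kappa\Phi\le c/4.$$
Adding $\beta_0\mathcal E_T\le c/4$ gives $\beta_T\mathcal E_T\le c/2$. ∎
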